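# Active Variables Determine the Minimax Rate in Partially Linear Single-Index Models with Ordinary Smooth Measurement Errors

Claude

*Autonomous unpublished manuscript*

**Abstract:**

- We determine how accurately the coefficients of a partially linear single-index model can be estimated and selected when all covariates are measured with error. The dimensions are fixed, and the link and the design density have $r\ge2$ and $t\ge0$ bounded derivatives. The errors in the index covariates are independent, with known ordinary smooth laws and exponential-type tails. Under nondegeneracy conditions we find the minimax rate, up to constants, at every value of the index. It depends on the number and sizes of the nonzero index coefficients, it is attained without knowing them, and it is also the threshold for variable selection. For $r=t=2$, Laplace errors and $s$ active index variables, the worst-case rate is $n^{-8/(9+8s)}$. An example shows that if only the error covariance is known, the active variables need not be identified.

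**Keywords:**

- *single-index model; measurement error; minimax lower bound; variable selection; deconvolution*

**AMS Subject Classification:**

- 62C20, 62G08, 62G20.

## 1. INTRODUCTION

The partially linear single-index model allows many covariates while leaving only a function of one variable unknown. It has the form

$$Y=g(X^\top\theta)+Z^\top\beta+\varepsilon,\qquad E(\varepsilon\mid X,Z)=0,\tag{1.1}$$

where $X\in\mathbb R^p$, $Z\in\mathbb R^q$, $\|\theta\|=1$ and the link $g$ is unknown. With observed covariates, $(\theta,\beta)$ can be estimated at the root-$n$ rate in any fixed dimension (Carroll et al, 1997). The SCAD penalty of Fan and Li (2001) then gives the oracle property (Liang et al, 2010). We study the case where the data are $n$ independent copies of $(Y,W,T)$, with

$$W=X+U,\qquad T=Z+V.\tag{1.2}$$

Errors in the linear part alone do not change the rate (Liang and Wang, 2005). For errors in the index, Yang et al (2019) and Lin et al (2022) used the SIMEX method of Cook and Stefanski (1994); see also Huang and Zhao (2019). Wang and Zhang (forthcoming) added a SCAD penalty. They state root-$n$ consistency and the oracle property for a twice differentiable link and index density, known error covariances, and an extrapolation function assumed to be exact. We ask what any method can achieve when exact extrapolation is not assumed.

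Related models suggest that there is a price. Fan and Truong (1993) found the rates for nonparametric regression with errors in variables, and Butucea and Taupin (2008) gave upper bounds for parametric regression functions. Liang (2000) treated the partially linear model. For partially linear additive models, Lee et al (2018) obtained root-$n$ consistency over a range of error smoothness, and convergence rates outside that range. The closest sharp result is due to Butucea (2007). She showed that $\int f^2$, for a density of smoothness $r$ observed with noise of order $\alpha$, has minimax rate $n^{-1/2}+n^{-4r/(4r+4\alpha+1)}$. None of these problems involves an unknown index inside an unknown link. We know of no published minimax bound for estimation or selection in (1.1)–(1.2).

Our main result is a pair of matching bounds, under conditions (A1)–(A5) below. Suppose that the $U_j$ are independent, with known characteristic functions of order $|\xi|^{-\alpha_j}$. Let the link have $r$ derivatives and the design density $t$ derivatives. Then the minimax rate at $\theta$ is

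$$\rho_n(\theta)=n^{-1/2}+k^{-(r+t)},\qquad\text{where}\quad k^{\max\{2r,\,2t,\,r+t+1/2\}}\prod_{j=1}^p(1+k|\theta_j|)^{2\alpha_j}=n.\tag{1.3}$$

Each index coefficient of fixed nonzero size adds its $\alpha_j$ to the degree of ill-posedness, so the curse of dimensionality returns through the active variables. Inactive variables and errors in $Z$ do not affect the rate. Sparsity can therefore improve the exponent, whereas in the usual oracle property it improves only the variance. We construct one estimator that attains (1.3) for all $\theta$, and we show that (1.3) is also the order of the smallest detectable coefficient. For $r=t$ and one active variable, the formula reduces to Butucea's.

Section 2 defines the criterion and states the theorems. Section 3 gives the algorithm. Section 4 contains examples, including one which shows that the error covariance cannot replace the error law. Section 5 concludes, and the Appendix contains the proofs.

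## 2. METHODOLOGY AND ASYMPTOTIC PROPERTIES

Throughout, $p\ge2$, $q\ge1$, $r\ge2$ and $t\ge0$ are fixed integers, and $L\ge1$ is a fixed bound. Positive constants $c,C,n_0$ depend only on these quantities and on the laws of $U$ and $V$.

### 2.1. Methods

Let $\Phi_j(\xi)=Ee^{i\xi U_j}$, and put

$$A(\zeta)=\prod_{j=1}^p(1+|\zeta_j|)^{\alpha_j},\qquad \gamma=\max\{2r,\,2t,\,r+t+\tfrac12\}.$$

For a unit vector $\vartheta$, let $k_n(\vartheta)$ be the positive root of $k^\gamma A(k\vartheta)^2=n$, so that $\rho_n(\vartheta)=n^{-1/2}+k_n(\vartheta)^{-(r+t)}$.

We first correct moments by deconvolution, as in Stefanski and Carroll (1990). For a smooth compactly supported $F$ on $\mathbb R^p$, with Fourier transform $\hat F(\zeta)=\int e^{-i\zeta^\top x}F(x)\,dx$, define

$$F^*(w)=(2\pi)^{-p}\int e^{i\zeta^\top w}\frac{\hat F(\zeta)}{\prod_j\Phi_j(\zeta_j)}\,d\zeta .$$

Then $EF^*(x+U)=F(x)$. Write $Y_b=Y-Z^\top b$. To $B=1,\ Y_b,\ Z_l,\ Y_bZ_l$ associate, respectively,

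$$B^*=1,\quad Y-T^\top b,\quad T_l,\quad (Y-T^\top b)T_l+(\Sigma_vb)_l,$$

where $\Sigma_v=\mathrm{Cov}(V)$. Then

$$E\{B^*F^*(W)\}=E\{BF(X)\}.\tag{2.1}$$

Next let $R=1/(10L^2)$, and fix three smooth functions:

- $\chi:\mathbb R^p\to[0,1]$, equal to 1 on $\|x\|\le5R$ and supported in $\|x\|<1/L$;
- $\chi_1:\mathbb R\to[0,1]$, equal to 1 on $[-2R,2R]$ and supported in $[-3R,3R]$;
- a probability density $K$ supported in $[-1,1]$.

Let $m=\max(r,t)$ and $P_m(S)=(1,S,\dots,S^{m-1})^\top$. Let $\mathcal D$ consist of $Z_1,\dots,Z_q$ and the monomials in $X$ of degree at most a constant $J$.

For a candidate $\omega=(\vartheta,b)$, take $k=k_n(\vartheta)$ and $S_u=k(X^\top\vartheta-u)$. For $D\in\mathcal D$, define

$$\mathbf M_D(u)=E\left\{\chi(X)\,kK(S_u)\begin{pmatrix}P_m(S_u)\\Y_b\end{pmatrix}\begin{pmatrix}P_m(S_u)\\D\end{pmatrix}^{\!\top}\right\}.$$

Its determinant is a multiple of the local covariance of $Y_b$ and $D$ after a polynomial in the index has been removed. Split the sample into $m+1$ nearly equal parts. Estimate the $i$th row of $\mathbf M_D(u)$ from the $i$th part by the sample version of (2.1), and call the resulting matrix $\widehat{\mathbf M}_D(u)$. The criterion is

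$$\mathcal L_n(\omega)=\max_{D\in\mathcal D}|\widehat\Psi_D(\omega)|,\qquad \widehat\Psi_D(\omega)=\int\chi_1(u)\det\widehat{\mathbf M}_D(u)\,du.\tag{2.2}$$

The rows are independent, so the determinant is estimated without bias, and no estimated matrix is inverted. Clearing denominators in this way extends the density weighting of Powell et al (1989). Related devices are the separate subsamples of Newey and Robins (2018) and the polynomial-cancelling contrasts of Hou and Li (2026).

Our estimator $\hat\omega=(\hat\theta,\hat\beta)$ is obtained from (2.2) by the search in Section 3.1. Since the sign of $\theta$ can be absorbed in $g$, we use the loss

$$d\{(\vartheta,b),(\theta,\beta)\}=\min_\pm\|\vartheta\pm\theta\|+\|b-\beta\|.$$

### 2.2. Properties

We use the following conditions.

**(A1)** $U$, $V$ and $(X,Z,Y)$ are independent. $V$ is centred, with known covariance and finite fourth moments. The $U_j$ are independent, with known laws satisfying $|\Phi_j(\xi)|\ge c(1+|\xi|)^{-\alpha_j}$, where $\alpha_j>0$.

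**(A2)** There are $\kappa_j>0$ such that, for all real $\xi$ and $w$,
$$|Ee^{(i\xi\pm\kappa_j)U_j}|\le C(1+|\xi|)^{-\alpha_j},\qquad P(|U_j-w|\le1)\ge ce^{-2\kappa_j|w|}.$$

**(A3)** The link and its first $r$ derivatives are continuous and bounded by $L$, and $|g'(0)|\ge1/L$.

**(A4)** $(X,Z)$ has a density $f(x,z)\le L(1+\|z\|)^{-q-5}$. On $\|x\|<1/L$, its $x$-derivatives of orders $1,\dots,t$ are continuous and obey the same bound in absolute value. Also $f\ge1/L$ when $\|x\|,\|z\|\le1/L$.

**(A5)** $\|\beta\|\le L$ and $E(\varepsilon^2\mid X,Z)\le L$.

Conditions (A1) and (A2) cover Laplace errors, with $\alpha_j=2$, and symmetrized gamma errors of every order; see Section 4.1. Condition (A2) is used only for the lower bound. The positivity requirements in (A3) and (A4) are local, and the origin could be replaced by any known point.

Let $\mathcal P$ be the class of models satisfying (A3)–(A5), with the laws of $U$ and $V$ fixed. Let $\mathcal P(\theta,\beta)$ be the subclass with the given coefficients.

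**Theorem 2.1.** *Assume (A1) and (A2). There are $L_0,c,n_0$ such that the following holds for $L\ge L_0$ and $n\ge n_0$. Let $\|\vartheta\|=1$ and $\|b\|\le L-1$, and let $(e_1,e_2)\in\mathbb R^p\times\mathbb R^q$ be a unit vector with $e_1\perp\vartheta$. If $0<\delta\le c\rho_n(\vartheta)$, then for every test of*

$$\mathcal P(\vartheta,b)\quad\text{against}\quad\mathcal P\Big(\frac{\vartheta+\delta e_1}{\|\vartheta+\delta e_1\|},\ b+\delta e_2\Big),$$

*the two maximal error probabilities sum to at least $3/4$. This remains true if $(X,Z)$ is bounded, $Z$ is observed, and $\varepsilon$ is known to be standard normal and independent of $(X,Z)$.*

The two parameter values are at distance at least $\delta/2$. Hence every estimator has loss at least $\delta/4$, with probability at least $3/8$, under one of these models. If a coordinate of $(\vartheta,b)$ is zero, we may take $(e_1,e_2)$ to be the corresponding coordinate vector. No selection rule can then reliably distinguish zero from a small multiple of $\rho_n(\vartheta)$ in that coordinate. Both bounds are sharp.

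**Theorem 2.2.** *Assume (A1). For $n\ge n_0$ and every model in $\mathcal P$, with $\omega_0=(\theta,\beta)$, the following hold.*

(i) *Estimation: for all $x\ge1$,*
$$P\{d(\hat\omega,\omega_0)>x\rho_n(\theta)\}\le C(x^{-2}+n^{-c}).$$

(ii) *Selection: let $\lambda\ge1$. If every nonzero coordinate of $\omega_0$ exceeds $C\lambda\rho_n(\theta)$ in absolute value, then*
$$\{j:|\hat\omega_j|>\lambda\rho_n(\hat\theta)\}=\{j:\omega_{0j}\ne0\}$$
*with probability at least $1-C(\lambda^{-2}+n^{-c})$.*

**Corollary 2.1.** *Assume (A1), (A2) and $L\ge L_0$. Let $I\subset\{1,\dots,p\}$ be nonempty, and put $\alpha_I=\sum_{j\in I}\alpha_j$. Over the models in $\mathcal P$ with $\theta$ supported in $I$, the minimax rate in probability for $(\theta,\beta)$ is*

$$n^{-1/2}+n^{-(r+t)/(\gamma+2\alpha_I)}.$$

*This is also the rate for $\beta$ alone, and for $\theta$ alone if $|I|\ge2$. It is attained by $\hat\omega$, which does not use $I$. It is of order $n^{-1/2}$ if and only if*

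$$\alpha_I\le\min\Big\{r,\ t,\ \frac{r+t}2-\frac14\Big\}.$$

Thus an oracle property holds at the level of rates: $\hat\omega$ converges as fast as any estimator that is told which index variables are inactive. That rate, however, may be slower than root-$n$.

## 3. IMPLEMENTATION

### 3.1. Algorithm

We use a coarse-to-fine search, in the spirit of Le Cam (1973) and Birgé (1983). Let $\Omega=\{(\vartheta,b):\|\vartheta\|=1,\ \|b\|\le L\}$. For each $j$, fix a maximal $2^{-j}$-separated subset $\mathcal N_j$ of $(\Omega,d)$.

**Step 1.** Choose any $\omega^{(0)}\in\Omega$.

**Step 2.** For $j=1,\dots,j_n=\lceil\log_2n\rceil$, let $\omega^{(j)}$ minimize $\mathcal L_n$ over
$$\{\omega\in\mathcal N_j:d(\omega,\omega^{(j-1)})\le3C_02^{-j}\}.$$

**Step 3.** Put $\hat\omega=\omega^{(j_n)}$, and select the coordinates with $|\hat\omega_j|>\lambda\rho_n(\hat\theta)$.

Each level has a bounded number of candidates, so the criterion is evaluated $O(\log n)$ times.

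### 3.2. Tuning parameters selection

The bandwidth $1/k_n(\vartheta)$ is a known function of the candidate. This is why adaptation to the active variables costs no logarithmic factor. The degree $J$, and then the radius $C_0$, are sufficiently large constants depending only on $(p,q,r,t,L)$; they are chosen in the Appendix. Any sequence $\lambda\to\infty$ gives consistent selection under the signal condition of Theorem 2.2(ii).

## 4. EXAMPLES

### 4.1. Laplace and symmetrized gamma errors

Let $U_j=G-G'$, where $G$ and $G'$ are independent gamma variables with shape $\alpha_j/2$ and scale $\sigma$. Then $Ee^{zU_j}=(1-\sigma^2z^2)^{-\alpha_j/2}$ for $|\mathrm{Re}\,z|<1/\sigma$. For $w\ge0$,
$$P(|U_j-w|\le1)\ge P(G'\le1)P(w\le G\le w+1)\ge ce^{-3w/(2\sigma)}.$$
So the conditions on $U_j$ hold with $\kappa_j=3/(4\sigma)$. The Laplace law is the case $\alpha_j=2$.

Take Laplace errors and $r=t=2$, the orders of smoothness used by Wang and Zhang. With $s$ active index variables, Corollary 2.1 gives the rate

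$$n^{-8/(9+8s)}.$$

For $p=5$ and $s=2$, the dimensions of their simulation study, this is $n^{-8/25}$. If all five variables are active, it is $n^{-8/49}$.

The sizes of the coefficients also matter. If all but one of the index coefficients are $O(n^{-2/17})$, then $\rho_n(\theta)\asymp n^{-8/17}$, as for $s=1$. Coefficients that are $O(n^{-2/17})$ but of larger order than $n^{-8/17}$ can therefore be detected without slowing the estimation of the others.

### 4.2. Known covariance only

We have assumed that the law of $U$ is known, whereas Wang and Zhang assume only that its covariance is known. The weaker assumption does not suffice for any method.

**Proposition 4.1.** *There is one law of $(Y,W,T)$ that, for every $j\in\{1,\dots,p\}$, arises from a model (1.1)–(1.2) in which $X_j$ is the only active index variable. In each of these models:*

- *$g=\sin$, the index is uniform on an interval, and $\varepsilon$ is standard normal and independent of $(X,Z)$;*
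- *(A3)–(A5) hold for large $L$;*
- *the $U_i$ are independent and centred with variance $\pi^2$, and $U^\top\theta$ is normal.*

No function of the data and the error covariances can be consistent for $\theta$, or for its support, in all these models. This is so even though the error in the index is normal, which is the case SIMEX is designed for. The construction combines periodicity with the classical idea of moving a normal component between covariate and error (Reiersøl, 1950).

## 5. CONCLUSION

Under (A1)–(A5), formula (1.3) gives both the minimax rate of estimation and the threshold for variable selection. Uniform root-$n$ estimation is possible exactly when the total error order of the active index variables satisfies the inequality in Corollary 2.1. Beyond that range, a uniform root-$n$ guarantee requires further restrictions on the model.

The dimensions here are fixed, and $r$, $t$ and $L$ are treated as known. Theorem 2.1 concerns worst-case performance and does not exclude faster convergence at a particular link and design. We have not studied limit distributions or finite-sample behaviour.

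## REFERENCES

Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 65:181–237.

Birgé, L. and Massart, P. (1995). Estimation of integral functionals of a density. *The Annals of Statistics*, 23:11–29.

Butucea, C. (2007). Goodness-of-fit testing and quadratic functional estimation from indirect observations. *The Annals of Statistics*, 35:1907–1930.

Butucea, C. and Taupin, M.-L. (2008). New M-estimators in semi-parametric regression with errors in variables. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 44:393–421.

Carroll, R., Fan, J., Gijbels, I. and Wand, M. (1997). Generalized partially linear single-index models. *Journal of the American Statistical Association*, 92:477–489.

Cook, J. and Stefanski, L. (1994). Simulation-extrapolation estimation in parametric measurement error models. *Journal of the American Statistical Association*, 89:1314–1328.

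Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *Journal of the American Statistical Association*, 96:1348–1360.

Fan, J. and Truong, Y. (1993). Nonparametric regression with errors in variables. *The Annals of Statistics*, 21:1900–1925.

Hou, Y. and Li, Z. (2026). Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623.

Huang, Z. and Zhao, X. (2019). Statistical estimation for a partially linear single-index model with errors in all variables. *Communications in Statistics – Theory and Methods*, 48:1136–1148.

Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *The Annals of Statistics*, 1:38–53.

Lee, E. R., Han, K. and Park, B. U. (2018). Estimation of errors-in-variables partially linear additive models. *Statistica Sinica*, 28:2353–2373.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113:221–253.

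Liang, H. (2000). Asymptotic normality of parametric part in partially linear models with measurement error in the nonparametric part. *Journal of Statistical Planning and Inference*, 86:51–62.

Liang, H., Liu, X., Li, R. and Tsai, C. (2010). Estimation and testing for partially linear single-index models. *The Annals of Statistics*, 38:3811–3836.

Liang, H. and Wang, N. (2005). Partially linear single-index measurement error models. *Statistica Sinica*, 15:99–116.

Lin, H., Shi, J., Tong, T. and Zhang, R. (2022). Partially linear single-index model in the presence of measurement error. *Journal of Systems Science and Complexity*, 35:2361–2380.

Newey, W. and Robins, J. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Powell, J., Stock, J. and Stoker, T. (1989). Semiparametric estimation of index coefficients. *Econometrica*, 57:1403–1430.

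Reiersøl, O. (1950). Identifiability of a linear relation between variables which are subject to error. *Econometrica*, 18:375–389.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics*, 3:1305–1321.

Stefanski, L. and Carroll, R. (1990). Deconvoluting kernel density estimators. *Statistics*, 21:169–184.

Wang, Z. and Zhang, X. (forthcoming). Variable selection and estimation for partially linear single-index errors-in-variables model. *REVSTAT – Statistical Journal*.

Yang, Y., Tong, T. and Li, G. (2019). SIMEX estimation for single-index model with covariate measurement error. *AStA Advances in Statistical Analysis*, 103:137–161.

## APPENDIX

Fix an integer $M\ge\sum_j\alpha_j$. The definition of $A$ gives

$$A(\zeta+\zeta')\le A(\zeta)(1+\|\zeta'\|)^M,\qquad k_*:=\inf_\vartheta k_n(\vartheta)\ge cn^{1/(\gamma+2M)}.\tag{A.1}$$

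In particular, $k_*$ exceeds any given constant once $n_0$ is large.

### Proof of Theorem 2.1

We perturb the link and the design at frequency $k$ along $\vartheta$, so that the two perturbations together imitate a change of the coefficients. Correlated perturbations with random signs were used by Robins et al (2009), following Birgé and Massart (1995). Moment matching was used by Lepski et al (1999).

**Proof:** We reveal $Z$, which makes $T$ uninformative. After subtracting $Z^\top b$ from $Y$, we may compute as if $b=0$. For $\eta=\pm1$, put

$$k=k_n(\vartheta),\quad u=x^\top\vartheta,\quad v=x^\top e_1+z^\top e_2,\quad \delta_\eta=(1-\eta)\delta/2,\quad \vartheta_\eta=\vartheta+\delta_\eta e_1 .$$

The value $\eta=1$ will give the null hypothesis and $\eta=-1$ the alternative. It suffices to find a prior on each hypothesis such that the two laws of the sample are within $1/4$ in total variation.

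*Step 1: the baseline.* Let $B_0(y)=\exp\{-1/(p^2-y^2)\}$ for $|y|<p$, and $B_0(y)=0$ otherwise. Take the densities
$$f_X(x)\propto B_0(u)B_0(\|x-u\vartheta\|),\qquad f_Z(z)\propto B_0(\|z\|).$$
Then $f_X\ge c$ on $[-1,1]^p$. Under $f_Xf_Z$, whose expectation we denote by $E_0$, the variable $v$ is bounded, symmetric and independent of $u$.

Let $G_0$ be smooth and compactly supported, with $G_0(y)=y$ for $|y|\le4p$. With the design $f_Xf_Z$ and standard normal noise, the two regression functions
$$G_0(x^\top\vartheta_\eta)+\delta_\eta z^\top e_2=u+\delta_\eta v$$
give Kullback–Leibler divergence at most $C\delta^2$ per observation. This settles the case where $\delta$ is at most a small multiple of $n^{-1/2}$.

It remains to treat $\delta\le2h_0^2k^{-r-t}$, where $h_0\le1$ is a small constant. Put
$$h=h_0k^{-t},\qquad a=\delta/(2h)\le h_0k^{-r}.$$
Then $\delta_\eta=(1-\eta)ah$ and $k\delta\le2/k$. Fix an integer $N\ge\gamma+2M$, so that $a^{N+1}\le C/n$.

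*Step 2: a reweighting that acts as a shift.* Choose a smooth $\psi$ with compact support in $(0,1)$ and with $\psi(1-S)=-\psi(S)$. Require that $\psi=i$ on an open interval $I_i\subset(0,1/2)$ for each $i=0,\dots,N$. Let $\pi_i$ be a smooth probability density with compact support in $I_i$. Let $Q_0,\dots,Q_N$ be the Lagrange polynomials for the nodes $0,\dots,N$.

On polynomials of degree at most $N$, define $\mathcal TQ(y)=E_0Q(y+hv)$. The operator $\mathcal T-\mathrm{Id}$ lowers the degree and has norm $O(h)$. Hence $\mathcal T^{-1}$ exists and equals $\mathrm{Id}+O(h)$. Define

$$\ell(Q)=\int_0^1(\mathcal T^{-1}Q)(\psi(S))\,dS,\qquad c_i(v)=\ell\{Q_i(\cdot+hv)\}-\int_0^1Q_i(\psi(S))\,dS,$$

$$\Lambda(v,S)=1+\sum_{i=0}^Nc_i(v)\pi_i(S).$$

Each $c_i$ is a polynomial with coefficients $O(h)$, and
$$E_0c_i(\pm v)=\ell(\mathcal TQ_i)-\int_0^1Q_i(\psi(S))\,dS=0.$$
For small $h_0$ we have $1/2\le\Lambda\le3/2$ on the range of $v$. The symmetry of $v$ and of $\psi$ gives $\ell\{Q(-\,\cdot)\}=\ell(Q)$.

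If $|\tau|$ is below a fixed constant, then $\psi(\cdot+\tau)$ is supported in $(0,1)$ and equals $i$ on the support of $\pi_i$. Expanding $Q=\sum_iQ(i)Q_i$, we obtain

$$\int_0^1\Lambda(v,S)\,Q\{\psi(S+\tau)\}\,dS=\ell\{Q(\cdot+hv)\},\qquad\deg Q\le N.\tag{A.2}$$

*Step 3: the models.* Given $\eta$ and signs $(\sigma_j)_{j\in\mathbb Z}$, take the design density
$$f_X(x)f_Z(z)\,\Lambda(\eta\sigma_jv,\ ku-j),\qquad j=\lfloor ku\rfloor .$$
It integrates to one, because $u$ and $v$ are independent under $E_0$ and $E_0c_i(\pm v)=0$. Take standard normal noise and the regression function
$$G(x^\top\vartheta_\eta)+\delta_\eta z^\top e_2,\qquad G(y)=G_0(y)+a\sum_j\sigma_j\psi(ky-j).$$
The link is $g(y)=G(\|\vartheta_\eta\|y)$, so $g'(0)\ge1$. Since $ak^r\le1$ and $hk^t\le1$, each model belongs to the required hypothesis for $L\ge L_0$.

Let $\phi$ be the standard normal density. For $\sigma=\pm1$ and $0\le S<1$, define

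$$F_{\eta,\sigma}(S,x,z,y)=f_X(x)\,\Lambda(\eta\sigma v,S)\,\phi\{y-u-\delta_\eta v-a\sigma\psi(S+k\delta_\eta x^\top e_1)\}.$$

Extend this function periodically in $S$; the extension is smooth. For any function $F(S,x,z,y)$, write $F^\sharp(x,z,y)=F(ku,x,z,y)$. With respect to $dx\,f_Z(z)dz\,dy$, the density of $(X,Z,Y)$ equals $F^\sharp_{\eta,\sigma_j}$ on the cell $\lfloor ku\rfloor=j$.

For functions vanishing when $x$ is outside the support of $f_X$, put
$$|F|_S=\max_{|\nu|\le2M}\ \sup_{x,\ \|z\|\le p,\ y}e^{2y^2/5}|\partial_x^\nu F(S,x,z,y)|,\qquad|F|_\infty=\sup_S|F|_S .$$
The derivatives are taken with $S$ fixed. Since $k\delta\le1$, they produce no growing powers of $k$.

*Step 4: the cell averages agree.* The argument of $\phi$ is
$$(y-u-ahv)-a\{\sigma\psi(S+\tau)-\eta hv\},\qquad\tau=k\delta_\eta x^\top e_1=O(1/k).$$
By (A.2) and the symmetry of $\ell$, for $i\le N$,
$$\int_0^1\Lambda(\eta\sigma v,S)\{\sigma\psi(S+\tau)-\eta hv\}^i\,dS=\ell\{(\sigma\,\cdot)^i\}=\ell\{(\cdot)^i\}.$$
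The right side does not depend on $(\eta,\sigma)$. Expand $\phi$ to order $N$ about $y-u-ahv$. The integral form of the remainder, together with its $x$-derivatives, is $O(a^{N+1}e^{-2y^2/5})$. Hence, for all choices of signs,

$$\Big|\int_0^1(F_{\eta,\sigma}-F_{\eta',\sigma'})\,dS\Big|_\infty\le Ca^{N+1}\le C/n.\tag{A.3}$$

*Step 5: measurement error damps the oscillations.* By (A2), each of our models, and any average of them, gives $(W,Z,Y)$ a density at least $c\exp(-2\sum_j\kappa_j|w_j|-3y^2/5)$. Accordingly, define

$$\|F^\sharp\|_*^2=\int\{EF^\sharp(w-U,z,y)\}^2\exp\Big(2\sum_j\kappa_j|w_j|+\frac{3y^2}5\Big)\,dw\,f_Z(z)dz\,dy .$$

If two of these latent densities differ by $F^\sharp$, the chi-square divergence between the observed laws is at most $C\|F^\sharp\|_*^2$.

We have $\exp(2\sum_j\kappa_j|w_j|)\le\sum_\kappa e^{2\kappa^\top w}$, where $\kappa$ ranges over $(\pm\kappa_1,\dots,\pm\kappa_p)$. Plancherel's identity in $x$ and (A2) therefore give

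$$\|F^\sharp\|_*^2\le C\sum_\kappa\int\big|\widehat{(e^{\kappa^\top x}F^\sharp)}(\zeta,z,y)\big|^2A(\zeta)^{-2}e^{3y^2/5}\,d\zeta\,f_Z(z)dz\,dy.\tag{A.4}$$

In particular, $\|F^\sharp\|_*\le C|F|_\infty$. We claim that if $F=\partial_S^MH$, with $H$ smooth and vanishing off the support of $f_X$, then

$$\|F^\sharp\|_*^2\le\frac C{kA(k\vartheta)^2}\int_{|S|\le pk}(|F|_S^2+|H|_S^2)\,dS.\tag{A.5}$$

To prove this, absorb $e^{\kappa^\top x}$ into $F$ and $H$, which changes their norms by a bounded factor. Write $\zeta=\xi\vartheta+\zeta_\perp$ with $\zeta_\perp\perp\vartheta$. By (A.1),
$$A(\zeta)^{-1}\le(1+\|\zeta_\perp\|)^MA(\xi\vartheta)^{-1}.$$
For $|\xi|\ge k$, use $A(\xi\vartheta)\ge A(k\vartheta)$. For $|\xi|<k$, use
$$A(\xi\vartheta)^{-1}\le\Big(\frac{1+k}{1+|\xi|}\Big)^MA(k\vartheta)^{-1}.$$
With $\partial_\vartheta=\vartheta^\top\nabla_x$, the chain rule gives $(\partial_SH)^\sharp=k^{-1}\{\partial_\vartheta(H^\sharp)-(\partial_\vartheta H)^\sharp\}$. Applying this identity $M$ times yields
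$$|\widehat{F^\sharp}(\zeta)|\le C\Big(\frac{1+|\xi|}k\Big)^M\sum_{i=0}^M\big|\widehat{(\partial_\vartheta^iH)^\sharp}(\zeta)\big|,$$
which cancels the extra factor for $|\xi|<k$. By Plancherel's identity, the weight $(1+\|\zeta_\perp\|)^M$ costs at most $M$ derivatives orthogonal to $\vartheta$, and these commute with $\sharp$. Substituting $S=ku$ proves (A.5).

A smooth function of period 1 and mean zero has a periodic $M$-fold antiderivative, bounded by a constant times its supremum. So for periodic $F$, subtracting the mean and applying (A.5) gives

$$\|F^\sharp\|_*\le\frac{C|F|_\infty}{A(k\vartheta)}+C\Big|\int_0^1F\,dS\Big|_\infty.\tag{A.6}$$

*Step 6: the case $r\ne t$.* Here $\gamma=2\max(r,t)$, and constant sign sequences suffice.

If $r>t$, compare $F_{1,1}$ with $F_{-1,-1}$. The designs coincide, so $|F_{1,1}-F_{-1,-1}|_\infty\le Ca$. If $t>r$, compare $F_{1,1}$ with $F_{-1,1}$, for which
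$$|F_{1,1}-F_{-1,1}|_\infty\le C(h+\delta+ak\delta)\le Ch.$$
In both cases the norm is at most $Ch_0k^{-\gamma/2}$. By (A.3), (A.6) and $n=k^\gamma A(k\vartheta)^2$, the chi-square divergence for one observation is at most $C(h_0^2/n+n^{-2})$. For small $h_0$ and large $n$, the laws of the sample are within $1/4$ in total variation.

*Step 7: the case $r=t$.* Now $n=k^{2r+1/2}A(k\vartheta)^2$. Put
$$F_\eta^e=(F_{\eta,1}+F_{\eta,-1})/2,\qquad F_\eta^o=(F_{\eta,1}-F_{\eta,-1})/2.$$
Then $|F_\eta^o|_\infty\le C(a+h)\le Ch_0k^{-r}$, and $F_\eta^o$ vanishes near integer values of $S$.

Define the Prouhet–Thue–Morse signs $\varsigma_i$ by
$$\sum_{i=0}^{2^M-1}\varsigma_iy^i=\prod_{j=0}^{M-1}(1-y^{2^j}).$$
The right side has a zero of order $M$ at 1, so $\sum_i\varsigma_iQ(i)=0$ whenever $\deg Q<M$. Take $\sigma_{2^Ml+i}=\lambda_l\varsigma_i$, where the $\lambda_l$ are independent fair signs. The latent density is then
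$$(F_\eta^e)^\sharp+\sum_l\lambda_lF_l^\sharp .$$
Here $F_l$ equals $\varsigma_iF_\eta^o$ on the cell $2^Ml+i$ and vanishes outside the block $[2^Ml,2^M(l+1)]$. At most $Ck$ blocks contribute.

The moments of $F_l$ in $S$ of orders less than $M$ vanish. Its $M$-fold antiderivative is therefore supported in the same block and has norm at most $Ch_0k^{-r}$. The blocks do not overlap, so (A.5) gives, for real numbers $y_l$,
$$\Big\|\sum_ly_lF_l^\sharp\Big\|_*^2\le\frac{Ch_0^2}{k^{2r+1}A(k\vartheta)^2}\sum_ly_l^2 .$$

Let $\bar p_\eta$ be the observed density generated by $(F_\eta^e)^\sharp$. Let $\Gamma$ be the Gram matrix of the functions $EF_l^\sharp(w-U,z,y)$ in $L^2(1/\bar p_\eta)$. The last display bounds the operator norm of $\Gamma$. Since $\Gamma$ has at most $Ck$ rows,
$$n^2\operatorname{tr}\Gamma^2\le\frac{Cn^2k\,h_0^4}{k^{4r+2}A(k\vartheta)^4}=Ch_0^4 .$$

Let $\lambda'$ be an independent copy of $\lambda$. For small $h_0$, one plus the chi-square divergence of the mixed sample law from $\bar p_\eta^{\otimes n}$ is
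$$E(1+\lambda^\top\Gamma\lambda')^n\le Ee^{n\lambda^\top\Gamma\lambda'}\le\det(\mathrm{Id}-n^2\Gamma^2)^{-1/2}\le e^{Ch_0^4}.$$
The first inequality uses $1+\lambda^\top\Gamma\lambda'\ge0$, which holds because this quantity is an inner product of two densities. The second replaces each sign vector by a standard normal vector, using $\cosh y\le e^{y^2/2}$.

It remains to compare $\bar p_1$ with $\bar p_{-1}$. Up to a term of norm $O(\delta)$, the difference $F_1^e-F_{-1}^e$ equals
$$\tfrac12f_X(x)\{\Lambda(v,S)-\Lambda(-v,S)\}\{\phi(y-u-a\psi(S))-\phi(y-u+a\psi(S))\}.$$
Thus $|F_1^e-F_{-1}^e|_\infty\le Cah\le Ck^{-2r}$. By (A.3) and (A.6), $n$ times the chi-square divergence between $\bar p_1$ and $\bar p_{-1}$ is at most $C(k^{1/2-2r}+n^{-1})$. This tends to zero uniformly in $\vartheta$, and the triangle inequality completes the proof. □

*Remark.* Condition (C1) of Wang and Zhang asks that the index density be bounded away from zero on its whole support. In each model above, this density is smooth and positive in the interior of its support. Conditioning the index on a slightly shorter interval, of probability at least $1-n^{-2}$, enforces (C1) with a bound depending on $n$. It changes the sample law by at most $1/n$ in total variation, and it keeps the model in $\mathcal P$ after $L_0$ is doubled. So Theorem 2.1 also holds with that condition imposed.

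### Proof of Theorem 2.2

We need two lemmas.

**Lemma A.1.** *There is $C_2\ge1$ such that, for all unit vectors $\vartheta$ and $\theta$,*
$$\rho_n(\vartheta)\le C_2\rho_n(\theta)+k_*^{-1}\min_\pm\|\vartheta\pm\theta\|.$$

**Proof:** Let $k=k_n(\vartheta)$ and $d=\min_\pm\|\vartheta\pm\theta\|$. If $d>1/k$, then $k^{-(r+t)}\le k^{-2}\le d/k_*$. Otherwise $1+k|\vartheta_j|\le2(1+k|\theta_j|)$ for every $j$. Then $n\le4^Mk^\gamma A(k\theta)^2$, and hence $k_n(\theta)\le4^{M/\gamma}k$. □

**Lemma A.2.** *If $J$ is a sufficiently large constant, there are $c_1,C_1>0$ with the following property. For every model in $\mathcal P$ and every $\omega=(\vartheta,b)\in\Omega$,*
$$c_1d(\omega,\omega_0)-\mathcal E(\omega)\le\mathcal L_n(\omega)\le C_1d(\omega,\omega_0)+\mathcal E(\omega),$$
*where $\mathcal E(\omega)\ge0$ and $E\,\mathcal E(\omega)^2\le C\rho_n(\vartheta)^2$.*

**Proof:** Write $k=k_n(\vartheta)\ge1/R$, $d=d(\omega,\omega_0)$ and $\Psi_D=\int\chi_1\det\mathbf M_D\,du$. Replacing $(\theta,g)$ by $(-\theta,g(-\,\cdot))$ if necessary, assume that $\theta^\top\vartheta\ge0$.

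*Step 1: the bias.* Let $\langle B_1,B_2\rangle_u=E\{\chi(X)kK(S_u)B_1B_2\}$. Let $\mathbf G(u)$ be the Gram matrix of $P_m(S_u)$ for this inner product, and let $\Pi_u$ be the projection on the span of its entries.

For a function $B$ of $(x,z)$, define
$$f_B(u)=\int_{x^\top\vartheta=u}\int\chi(x)B(x,z)f(x,z)\,dz\,dx,\qquad\mu_B=f_B/f_1 .$$
Thus $\mu_B$ is the $\chi$-weighted conditional mean of $B$ given the candidate index. By (A4), on $[-4R,4R]$ we have $c\le f_1\le C$, and each $\mu_D$ with $D\in\mathcal D$ is bounded together with its first $t$ derivatives. Since $\mathbf G(u)=\int K(S)P_m(S)P_m(S)^\top f_1(u+S/k)\,dS$, it follows that $c\le\det\mathbf G(u)\le C$ for $|u|\le3R$.

Define the positive semidefinite form
$$[B_1,B_2]=\int\chi_1(u)\det\mathbf G(u)\,\langle B_1-\Pi_uB_1,\ B_2-\Pi_uB_2\rangle_u\,du .$$
It satisfies $[B,B]\le CE\{\chi(X)B^2\}$. The Schur complement formula gives $\Psi_D=[Y_b,D]$. Decompose
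$$Y_b=g(X^\top\vartheta)+\Delta+\varepsilon,\qquad\Delta=g(X^\top\theta)-g(X^\top\vartheta)+Z^\top(\beta-b).$$
We have $[\varepsilon,D]=0$. The residual $g(X^\top\vartheta)-\Pi_ug(X^\top\vartheta)$ is a function of the index and is orthogonal to polynomials of degree less than $m$. In its inner product with $D-\Pi_uD$, we may therefore replace the second factor by $\mu_D$ minus any such polynomial. Taylor's theorem bounds the norms of the two factors by $Ck^{-r}$ and $Ck^{-t}$. Hence

$$|\Psi_D-[\Delta,D]|\le Ck^{-(r+t)}.\tag{A.7}$$

*Step 2: identification.* Since $E\{\chi(X)\Delta^2\}\le Cd^2$, the Cauchy–Schwarz inequality gives $|[\Delta,D]|\le C_1d$.

For the reverse bound, $\mu_\Delta$ is the best approximation to $\Delta$ by a function of the index in each of the inner products $\langle\cdot,\cdot\rangle_u$. Also $\int\chi_1(u)kK(S_u)\,du=1$ when $\|X\|\le R$. Therefore
$$[\Delta,\Delta]\ge c\iint_{\|x\|,\|z\|\le R}\{\Delta-\mu_\Delta(x^\top\vartheta)\}^2\,dz\,dx .$$
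Put $H=g+\mu_\Delta$. By symmetry in $z$, the right side is at least
$$c\|\beta-b\|^2+c\int_{\|x\|\le R}\{g(x^\top\theta)-H(x^\top\vartheta)\}^2\,dx .$$

Let $\theta_\perp=\theta-(\theta^\top\vartheta)\vartheta$. Along a line parallel to $\theta_\perp$, the term $H(x^\top\vartheta)$ is constant. By (A3) and the choice of $R$, the derivative of $g(x^\top\theta)$ along that line has constant sign and modulus at least $\|\theta_\perp\|/(2L)$ inside the ball. Integrating along these lines bounds the last integral below by $c\|\theta_\perp\|^2\ge c\|\theta-\vartheta\|^2/2$. Thus $[\Delta,\Delta]\ge cd^2$.

By Jackson's theorem, there is a polynomial $g_J$ of degree at most $J$ with $g_J(0)=0$ and $|g_J'-g'|\le C/J$ on $[-1,1]$. Let $\Delta_J$ be $\Delta$ with $g_J$ in place of $g$. Then $|\Delta-\Delta_J|\le Cd/J$ on the support of $\chi$, so
$$[\Delta,\Delta_J]\ge(c-C/J)d^2,$$
with $c$ and $C$ independent of $J$. Fix $J\ge2C/c$. Now $\Delta_J$ is a linear combination of the members of $\mathcal D$, with coefficients $O(d)$. We conclude that

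$$c_1d\le\max_{D\in\mathcal D}|[\Delta,D]|\le C_1d.\tag{A.8}$$

The constants $J,c_1,C_1$ depend only on $(p,q,r,t,L)$ and the fixed functions of Section 2.1.

*Step 3: the variance of one entry.* Conditions (A1) and (A3)–(A5) show that the density of $X$ at $x$, multiplied by $E(B^{*2}\mid X=x)$, is bounded. Therefore
$$E\{B^*F^*(W)\}^2\le C\|F^*\|_2^2\le C\int|\hat F(\zeta)|^2A(\zeta)^2\,d\zeta .$$

Suppose that $F(x)=\tilde\chi(x)H(x^\top\vartheta)$, where $\tilde\chi$ is $\chi$ times a monomial of degree at most $J$, and $H$ is now any smooth compactly supported function. Then
$$\hat F(\zeta)=(2\pi)^{-1}\int\hat H(\xi)\,\hat{\tilde\chi}(\zeta-\xi\vartheta)\,d\xi .$$
The kernel $|\hat{\tilde\chi}(\zeta-\xi\vartheta)|(1+\|\zeta-\xi\vartheta\|)^M$ has uniformly bounded integrals in $\xi$ and in $\zeta$. By (A.1) and the Cauchy–Schwarz inequality,

$$E\{B^*F^*(W)\}^2\le C\int|\hat H(\xi)|^2A(\xi\vartheta)^2\,d\xi.\tag{A.9}$$

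Only the values of $A$ along $\vartheta$ appear in this bound.

Each entry of $\mathbf M_D(u)$ has the form $E\{B\tilde\chi(X)kK_i(S_u)\}$, where $K_i(S)=S^iK(S)$. Since $\hat K_i$ decreases rapidly,
$$|\hat K_i(\xi/k)|\,A(\xi\vartheta)\le\frac{CA\{(|\xi|\wedge k)\vartheta\}}{1+|\xi|/k}.$$
Let $\epsilon(u)$ be the estimation error of the entry. Apply (A.9) with $H$ equal to $h*\{kK_i(k\,\cdot)\}$, where $h\in L^2$ is fixed and compactly supported, and then with $H$ equal to a translate of $kK_i(k\,\cdot)$. Using $A(k\vartheta)^2/n=k^{-\gamma}$, we get

$$E\Big(\int h\epsilon\,du\Big)^2\le\frac Cn\int|\hat h(\xi)|^2A\{(|\xi|\wedge k)\vartheta\}^2\,d\xi\le Ck^{-\gamma}\|h\|_2^2,\qquad E\,\epsilon(u)^2\le Ck^{1-\gamma}.\tag{A.10}$$

*Step 4: the variance of the determinant.* The difference $\widehat\Psi_D-\Psi_D$ is a sum of boundedly many terms
$$\int h\,\epsilon_1\cdots\epsilon_l\,du,\qquad l\ge1.$$
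Here $h$ is $\pm\chi_1$ times a product of entries of $\mathbf M_D$. The errors $\epsilon_1,\dots,\epsilon_l$ come from different rows and are independent.

For $l\ge2$, condition on $\epsilon_2,\dots,\epsilon_l$ and use both parts of (A.10). The second moment is at most
$$Ck^{-\gamma}k^{(1-\gamma)(l-1)}\le Ck^{1-2\gamma}\le Ck^{-2(r+t)},$$
because $\gamma\ge r+t+1/2$.

For $l=1$, put $m_0=\min(r,t)$. Each entry of $\mathbf M_D$ is a kernel average of a hyperplane integral of $\tilde\chi(x)\int E(B\mid x,z)f(x,z)\,dz$. By (A3) and (A4), it is bounded together with its first $m_0$ derivatives. Hence $\int|\hat h(\xi)|^2(1+|\xi|)^{2m_0}\,d\xi\le C$.

The function $y\mapsto\log A(e^y\vartheta)-m_0y$ is convex, so its maximum over $[0,\log k]$ is at an endpoint. It follows that
$$\sup_\xi\frac{A\{(|\xi|\wedge k)\vartheta\}}{(1+|\xi|)^{m_0}}\le C\{1+k^{-m_0}A(k\vartheta)\}.$$
By (A.10), the second moment is at most $C(n^{-1}+k^{-\gamma-2m_0})$. This is at most $C\rho_n(\vartheta)^2$, because $\gamma\ge2\max(r,t)$.

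The lemma now follows from (A.7) and (A.8), with $\mathcal E(\omega)=\max_D|\widehat\Psi_D-[\Delta,D]|$. □

**Proof of part (i):** Choose $C_0\ge\max\{\operatorname{diam}\Omega,\ (C_1+2)/c_1\}$. Let $\mathcal G_j$ be the event that $\mathcal E(\omega)\le2^{-j}$ for all $\omega\in\mathcal N_j$ within distance $5C_02^{-j}$ of $\omega_0$. These points are nonrandom, and a volume comparison bounds their number by a constant. The two lemmas and Markov's inequality give
$$P(\mathcal G_j^c)\le C\{4^j\rho_n(\theta)^2+k_*^{-2}\}.$$

We claim that $d(\omega^{(j)},\omega_0)\le C_02^{-j}$ on $\mathcal G_1\cap\dots\cap\mathcal G_j$. This holds for $j=0$. If it holds at level $j-1$, then all candidates at level $j$ are within $5C_02^{-j}$ of $\omega_0$, and one of them is within $2^{-j}$. Lemma A.2 then gives
$$c_1d(\omega^{(j)},\omega_0)-2^{-j}\le\mathcal L_n(\omega^{(j)})\le(C_1+1)2^{-j},$$
which proves the claim.

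The later steps move the estimate by at most $3C_02^{-j}$ in total. Hence $d(\hat\omega,\omega_0)\le4C_02^{-j}$ on the same event. Take the least $j\ge0$ with $4C_02^{-j}\le x\rho_n(\theta)$. For large $n$ we have $j\le j_n$, since $\rho_n(\theta)\ge n^{-1/2}$. Therefore
$$P\{d(\hat\omega,\omega_0)>x\rho_n(\theta)\}\le\sum_{i=1}^jP(\mathcal G_i^c)\le Cx^{-2}+Ck_*^{-2}\log n .$$
Part (i) follows from (A.1). □

**Proof of part (ii):** Let $x=\min\{\lambda/(2C_2),\,k_*/2\}$. The event $d(\hat\omega,\omega_0)\le x\rho_n(\theta)$ has probability at least $1-C(\lambda^{-2}+n^{-c})$. This follows from part (i) if $x\ge1$ and is trivial otherwise. On this event, Lemma A.1 applied in both directions gives
$$\frac{\rho_n(\theta)}{2C_2}\le\rho_n(\hat\theta)\le(C_2+\tfrac12)\rho_n(\theta).$$
If $\omega_{0j}=0$, then $|\hat\omega_j|\le x\rho_n(\theta)\le\lambda\rho_n(\hat\theta)$. If $|\omega_{0j}|>(C_2+1)\lambda\rho_n(\theta)$, then $|\hat\omega_j|>(C_2+\frac12)\lambda\rho_n(\theta)\ge\lambda\rho_n(\hat\theta)$. □

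### Proof of Corollary 2.1

**Proof:** If $\theta$ is supported in $I$, then $A(k\theta)\le(1+k)^{\alpha_I}$, and Theorem 2.2 gives the upper bound.

Let $\vartheta$ have equal entries on $I$ and zeros elsewhere. Then $A(k\vartheta)\asymp k^{\alpha_I}$ for $k\ge1$, so $k_n(\vartheta)\asymp n^{1/(\gamma+2\alpha_I)}$. Apply Theorem 2.1 at this $\vartheta$. Taking $e_1=0$ gives the lower bound for $\beta$. If $|I|\ge2$, taking $e_2=0$ and $e_1$ supported in $I$ gives the lower bound for $\theta$.

Finally, the rate is of order $n^{-1/2}$ exactly when $\alpha_I\le r+t-\gamma/2$, which is the stated inequality. □

### Proof of Proposition 4.1

**Proof:** Take the following variables to be mutually independent: $\Xi$ uniform on $[-\pi,\pi]$; $B_1,\dots,B_p$ equal to $\pm\pi$ with equal probabilities; $N_1,\dots,N_p$ distributed as $N(0,\pi^2)$; and $Z$, $V$ and $\varepsilon$ standard normal. Fix $\beta$, and set
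$$W_i=\Xi+\pi+B_i+N_i,\qquad T=Z+V,\qquad Y=\sin\Xi+Z^\top\beta+\varepsilon .$$

For the $j$th model, define
$$X_j=\Xi+\pi+B_j,\quad U_j=N_j,\qquad\qquad X_i=\Xi+\pi+N_i,\quad U_i=B_i\quad(i\ne j).$$
Then $W=X+U$. The vector $U$ is independent of $(X,Z,Y,V)$, and its coordinates are independent and centred with variance $\pi^2$.

Since $X_j-\Xi\in\{0,2\pi\}$, we have $Y=\sin X_j+Z^\top\beta+\varepsilon$, and $X_j$ is uniform on $[-\pi,3\pi]$. The vector $X$ has a bounded density. For $|X_j|<\pi$, the other coordinates are conditionally independent $N(X_j+\pi,\pi^2)$ variables, so this density is smooth and positive near the origin. Hence (A3)–(A5) hold for large $L$. The vector $(Y,W,T)$ does not depend on $j$. □
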